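# Greedy Guarantees for Approximate Submodular Functions: A Short Proof by Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy maximization, under a cardinality constraint, of a set function whose marginal gains are within a factor $1\pm\delta$ of those of a submodular function. Gupta, Pequito and Bogdan (2018) stated a guarantee for this problem in terms of $\delta$ and the total curvature. Curvature guarantees follow from a simple recurrence as long as the greedy algorithm selects no element of the optimal set. Runs that do select such elements have required linear programs or a separate induction, and the shortcut proposed in 2018 has a gap. We cover all runs at once by lowering the gain of each selected optimal element to the smallest gain of the run and moving it to the end of the list of gains. The new list satisfies the simple recurrence. This gives an elementary proof of the full theorem, with the exact constant for every budget. The same argument proves the guarantees of Conforti and Cornuéjols and of Bian et al.

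**Keywords:** approximate submodularity, greedy algorithm, curvature, submodularity ratio, truncation

## 1. Introduction

Sensor placement, feature selection and experimental design all ask for $k$ elements that maximize a non-decreasing set function. When the function is submodular, the greedy algorithm attains a fraction $1-1/e$ of the optimum (Nemhauser et al., 1978), and a larger fraction when the curvature is below one (Conforti and Cornuéjols, 1984). Many objectives are only close to submodular. Guarantees for them have been given through the submodularity ratio (Das and Kempe, 2011; Bian et al., 2017) and through $\delta$-approximation (Gupta et al., 2018).

The proofs of the curvature bounds share an obstacle. Curvature ensures that a greedily selected element keeps part of its gain when it is added to the optimal set. An element that already lies in the optimal set keeps nothing. Selecting an optimal element therefore breaks the recurrence behind the bound, although it ought to be good for the algorithm. We ask two questions:

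- Can these steps be handled without linear programs, and without an induction that tracks how many optimal elements remain?
- Can this be done with no loss in the constant?

Both answers are yes.

**Main contributions.**

**Truncation of the gains.** We set aside the amount by which the gains of the optimal elements exceed the smallest greedy gain. After reordering, what remains satisfies a single recurrence with constant coefficients.

**Performance bounds.** We obtain a self-contained proof of the main theorem of Gupta et al. (2018, Theorem 3). It consists of a comparison of marginals (Lemma 1) and two short steps (Appendix A). It uses neither greedy curvature nor any earlier performance guarantee.

**A gap in the original argument.** An example on two elements shows that the recurrence in the original proof is false. The theorem itself is unaffected.

## 2. Preliminaries

Let $\Omega$ be a finite set, let $1\le k\le|\Omega|$, and let $f:2^\Omega\to\mathbb R_{\ge0}$ be non-decreasing. We do not assume $f(\emptyset)=0$. Write $f_S(T)=f(S\cup T)-f(S)$ and $f_S(a)=f_S(\{a\})$. Let $OPT=\max_{|S|\le k}f(S)$, and fix a maximizer $\Omega^*$ with $|\Omega^*|=k$. A function $g$ is submodular if $g_T(a)\le g_S(a)$ whenever $S\subseteq T$ and $a\notin T$.

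**Definition 1** (Gupta et al., 2018). Let $\delta\in[0,1]$. The function $f$ is *$\delta$-approximate submodular* if some non-negative, non-decreasing, submodular $g$ satisfies

$$
(1-\delta)\,g_S(a)\le f_S(a)\le(1+\delta)\,g_S(a)\qquad\text{for all }S\subseteq\Omega,\ a\notin S. \tag{1}
$$

**Definition 2** (Conforti and Cornuéjols, 1984). The *total curvature* of such a $g$ is the least $\alpha\in[0,1]$ with $g_{\Omega\setminus\{a\}}(a)\ge(1-\alpha)\,g(\{a\})$ for all $a\in\Omega$.

The next two parameters are needed only to state and reprove earlier results.

**Definition 3** (Das and Kempe, 2011; Bian et al., 2017). The *submodularity ratio* $\gamma_f$ is the largest number in $[0,1]$ with $\gamma_f f_S(T)\le\sum_{a\in T\setminus S}f_S(a)$ for all $S,T$. The *generalized curvature* $\alpha_f$ is the least number in $[0,1]$ with $f_T(a)\ge(1-\alpha_f)f_S(a)$ whenever $S\subseteq T$ and $a\notin T$.

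All the guarantees below are values of

$$
\beta(c,r)=\frac rk\sum_{j=0}^{k-1}\Big(1-\frac{cr}{k}\Big)^{j},\qquad c,r\in[0,1].
$$

Each term of the sum lies in $[0,1]$, so $0\le\beta(c,r)\le1$. For $c>0$,

$$
\beta(c,r)=\frac1c\left(1-\Big(1-\frac{cr}{k}\Big)^k\right)\ge\frac{1-e^{-cr}}{c},
$$

and $\beta(0,r)=r$ is the limit of this expression as $c\to0$.

## 3. Results

We first turn (1) into a comparison between marginals of $f$ alone, and then derive the guarantee from that comparison. Given $g$ satisfying (1), with total curvature $\alpha$, put

$$
r=\frac{1-\delta}{1+\delta},\qquad c=1-r(1-\alpha)=\alpha\,\frac{1-\delta}{1+\delta}+\frac{2\delta}{1+\delta}. \tag{2}
$$

Both numbers lie in $[0,1]$.

### 3.1 Comparison of marginals

**Lemma 1.** *If $\delta<1$, $S\subseteq T$ and $a\notin T$, then*

$$
(1-c)\,f_S(a)\le f_T(a)\le \frac1r\,f_S(a).
$$

*Proof.* Submodularity, Definition 2 and $g(\emptyset)\ge0$ give

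$$
g_S(a)\ge g_T(a)\ge g_{\Omega\setminus\{a\}}(a)\ge(1-\alpha)\,g_\emptyset(a)\ge(1-\alpha)\,g_S(a).
$$

By (1), it follows that $f_T(a)\le(1+\delta)g_S(a)\le f_S(a)/r$ and $f_T(a)\ge(1-\delta)(1-\alpha)g_S(a)\ge r(1-\alpha)f_S(a)$. ∎

### 3.2 Constant performance bound

**Algorithm 1 (greedy selection).** Start from $S_G^0=\emptyset$. For $i=1,\dots,k$, choose $s_i\notin S_G^{i-1}$ with the largest marginal gain at $S_G^{i-1}$, breaking ties arbitrarily, and set $S_G^i=S_G^{i-1}\cup\{s_i\}$. Return $S_G=S_G^k$.

We write $\rho_i=f_{S_G^{i-1}}(s_i)\ge0$ for the gain of step $i$. Step $i$ is called *common* if $s_i\in\Omega^*$.

We recall two earlier guarantees for context. Neither is used below, and both are reproved in Appendix B.

**Theorem 1** (Conforti and Cornuéjols, 1984). *If $f$ is submodular with total curvature $\alpha$, then $f(S_G)\ge\beta(\alpha,1)\,OPT$.*

**Theorem 2** (Bian et al., 2017). *Every non-negative, non-decreasing $f$ satisfies $f(S_G)\ge\beta(\alpha_f,\gamma_f)\,OPT$.*

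The theorem we set out to prove is the following.

**Theorem 3** (Gupta et al., 2018). *Let $f$ be $\delta$-approximate submodular, and let $g$ be any function as in Definition 1, with total curvature $\alpha$. With $r$ and $c$ as in (2),*

$$
f(S_G)\ \ge\ \beta(c,r)\,OPT\ =\ \frac1c\left(1-\Big(1-\frac{cr}{k}\Big)^k\right)OPT,
$$

*where the last expression is read as its limit when $c=0$.*

Choosing $g$ of least curvature, $\alpha=\alpha_\delta$, gives the original statement. That statement also lists the condition $\delta\ge(1-\gamma_f)/(1+\gamma_f)$, which we do not need.

*Proof (sketch).* Appendix A contains the complete proof. Let $\lambda$ be the smallest gain of the run. Lower the gain of every common step to $\lambda$, and let $E$ be the total amount removed, plus $f(\emptyset)$. Before step $i$, each optimal element is either still available or already selected. In the first case it can contribute at most $\rho_i/r$. In the second case its lowered gain is $\lambda$, which is also at most $\rho_i/r$. All $k$ optimal elements thus obey the same bound, and we obtain

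$$
OPT-E\le c\cdot(\text{total gain of the non-common steps before } i)+\frac kr\,\rho_i .
$$

Now list the non-common gains in their original order, followed by the lowered ones. The inequality holds at every position of this list, because $\lambda$ is itself the gain of some step. This is the usual greedy recurrence with target $OPT-E$. Hence $f(S_G)-E\ge\beta(c,r)(OPT-E)$, and adding $E$ back proves the theorem. ∎

## 4. Applications

### 4.1 Asymmetric approximation

The applications in Gupta et al. (2018) use unequal upper and lower constants. The next statement covers all three rows of their Table 1.

**Proposition 1.** *Let $0<\delta_l\le\delta_u$. Suppose that $\delta_l\,g_S(a)\le f_S(a)\le\delta_u\,g_S(a)$ for all $S$ and $a\notin S$, where $g$ is non-negative, non-decreasing and submodular with total curvature $\alpha$. Then*

$$
f(S_G)\ge\beta\Big(1-\frac{\delta_l}{\delta_u}(1-\alpha),\ \frac{\delta_l}{\delta_u}\Big)\,OPT.
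$$

*Proof.* The function $\frac12(\delta_l+\delta_u)g$ has total curvature $\alpha$ and satisfies (1) with $\delta=(\delta_u-\delta_l)/(\delta_u+\delta_l)$. For this $\delta$ we have $r=\delta_l/\delta_u$, and Theorem 3 applies. ∎

### 4.2 Runs that select optimal elements

The proof gives slightly more than Theorem 3. With $\beta=\beta(c,r)$, it shows that

$$
f(S_G)\ \ge\ \beta\,OPT+(1-\beta)\Big(f(\emptyset)+\sum_{j\text{ common}}\big(\rho_j-\min_i\rho_i\big)\Big).
$$

A large gain at a common step is exactly what breaks the usual recurrence. Here it appears as an improvement of the guarantee.

## 5. Example

The proof in Gupta et al. (2018, Appendix A) arrives at the recurrence

$$
OPT\le c\,f(S_G^i)+\frac kr\,\rho_{i+1}\qquad(0\le i<k). \tag{3}
$$

This inequality can fail. Take $\Omega=\{1,2\}$, $k=2$, and

$$
f(\emptyset)=0,\qquad f(\{1\})=100,\qquad f(\{2\})=10,\qquad f(\{1,2\})=111.
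$$

The modular function $g$ with weights $100$ and $10$ satisfies (1) with $\delta=1/10$, and its curvature is $0$. Thus $r=9/11$ and $c=2/11$. The greedy gains are $\rho_1=100$ and $\rho_2=11$. For $i=1$, inequality (3) would give

$$
111\le\frac{200}{11}+\frac{242}{9}<46 .
$$

The error lies in their estimate of the second term of the greedy curvature. That estimate uses $g_{S_G^{j-1}}(a)\ge g_{\Omega\setminus\{a\}}(a)$ for elements $a$ that may already belong to $S_G^{j-1}$, in which case the left side is zero. Their alternate proof of Theorem 2 has the same problem. It assumes that the greedy curvature is at most $\alpha_f$, but here the two quantities are $89/100$ and $0$.

In our argument both steps of this run are common, $\lambda=11$ and $E=89$. The list of gains becomes $(11,11)$ and the target becomes $OPT-E=22$, for which the recurrence holds.

## 6. Related Work

The greedy recurrence goes back to Nemhauser et al. (1978). Its refinement by curvature, which is inequality (4) in Appendix A, is due to Conforti and Cornuéjols (1984), and to Bian et al. (2017, Lemma 1) beyond submodular functions. The estimates in our Lemma 1 are essentially those of Gupta et al. (2018). They show that $r$ and $c$ are admissible values for the two parameters of Bian et al., so Theorem 3 is also within reach of that paper's method. We claim no novelty for these ingredients or for Theorems 1–3. Our contribution is the treatment of the common steps.

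Conforti and Cornuéjols, and Bian et al. after them, attach a linear program to each possible set of common steps. In the version of Bian et al., a perturbation argument lowers the gain of a common step and raises all later gains by recursively defined amounts. This yields a structural property of optimal solutions, which is then used to show that the program without common steps has the smallest value. Laitila and Moilanen (2015) use the same programs, with the common steps placed last, to obtain bounds that depend on the size of the overlap. Lowering common gains and placing them last thus both have precedents in this linear programming analysis. Our argument does both in one explicit operation, and it needs no program, no extremal solution and no compensation of later gains.

The closest recent work is that of Neagu et al. (2026), whose guarantee for batch greedy contains Theorem 2. They treat runs that avoid $\Omega^*$ by a direct recurrence and observe that it fails for other runs. Those runs are covered by a separate result, their Lemma 5. As described in their main text, its proof is an induction over the missing optimal elements, showing that the higher rate of the later rounds outweighs the credit lost at a common step. In our proof the rate is always $r/k$, so no rates have to be compared and no second induction is needed. Chen and Kuhnle (2026) give a short recurrence with the curvature replaced by its maximum with $1$. For curvature below $1$, where the common steps cause the difficulty, they refer to Conforti and Cornuéjols.

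We have not found the truncation argument in earlier work.

## 7. Conclusion

We have proved the greedy guarantee for $\delta$-approximate submodular functions at full strength. Once the common gains are lowered to the smallest gain and listed last, every run satisfies the recurrence of a run that avoids the optimal set. The argument also removes the linear programs from the proofs of the two earlier curvature bounds. It would be interesting to know whether a similar truncation simplifies the analysis of batch selection.

## References

A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. In *ICML*, 2017. arXiv:1703.02100.

Y. Chen and A. Kuhnle. Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions, 2026. arXiv:2605.07902.

M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3):251–274, 1984.

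A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

G. Gupta, S. Pequito, and P. Bogdan. Approximate submodular functions and performance guarantees, 2018. arXiv:1806.06323.

J. Laitila and A. Moilanen. New performance guarantees for the greedy maximization of submodular set functions, 2015. arXiv:1506.00423.

R.-M. Neagu, S. Pemmaraju, and B. Adhikari. Unified weakly modular function guarantees, 2026. arXiv:2612.22912.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

## Appendix A. Proof of Theorem 3

If $\delta=1$, then $r=0$ and the bound is zero. Assume therefore that $0<r\le1$, and define

$$
\lambda=\min_{1\le i\le k}\rho_i,\qquad E=f(\emptyset)+\sum_{j\text{ common}}(\rho_j-\lambda).
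$$

Every term of $E$ is non-negative. Let $M_i$ be the total gain of the non-common steps $j<i$.

**Step 1: one inequality for each greedy step.** Fix $i\in\{1,\dots,k\}$ and put $S=S_G^{i-1}$. Suppose that $t$ of the steps $j<i$ are common, with total gain $H$. Then $f(S)=f(\emptyset)+H+M_i$ and $|\Omega^*\setminus S|=k-t$.

We build $\Omega^*\cup S$ in two ways and apply Lemma 1 to each. If we start from $\Omega^*$ and add the elements of $S\setminus\Omega^*$ in greedy order, then $s_j$ is added to $\Omega^*\cup S_G^{j-1}$ and gains at least $(1-c)\rho_j$. If we start from $S$ and add the elements $a\in\Omega^*\setminus S$ one at a time, then each gains at most $f_S(a)/r\le\rho_i/r$, by the greedy choice. Hence

$$
OPT+(1-c)M_i\ \le\ f(\Omega^*\cup S)\ \le\ f(\emptyset)+H+M_i+(k-t)\frac{\rho_i}{r}. \tag{4}
$$

Since the terms of $E$ are non-negative, $f(\emptyset)+H\le E+t\lambda\le E+t\rho_i/r$. Substituting this into (4) gives

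$$
OPT-E\ \le\ c\,M_i+\frac kr\,\rho_i . \tag{5}
$$

**Step 2: the recurrence.** Let $u_1,\dots,u_k$ be the gains of the non-common steps in greedy order, followed by one copy of $\lambda$ for each common step. Put $U_\ell=u_1+\dots+u_\ell$, so that $U_0=0$ and $U_k=f(S_G)-E$.

For every $\ell$ there is a step $i$ with $\rho_i=u_\ell$ and $M_i\le U_{\ell-1}$:

- If $u_\ell$ comes from a non-common step, take that step. Then $M_i=U_{\ell-1}$.
- If $u_\ell$ is one of the appended copies of $\lambda$, take any step of gain $\lambda$. All non-common gains precede position $\ell$ in the list, so $M_i\le U_{\ell-1}$.

Thus (5) gives $OPT-E\le c\,U_{\ell-1}+(k/r)\,u_\ell$, that is,

$$
U_\ell\ \ge\ \Big(1-\frac{cr}{k}\Big)U_{\ell-1}+\frac rk\,(OPT-E),\qquad \ell=1,\dots,k.
$$

Since $1-cr/k\ge0$, iterating from $U_0=0$ yields $U_k\ge\beta\,(OPT-E)$, where $\beta=\beta(c,r)$. Finally, $\beta\le1$ and $E\ge0$, so

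$$
f(S_G)=U_k+E\ \ge\ \beta\,OPT+(1-\beta)E\ \ge\ \beta\,OPT. \qquad ∎
$$

## Appendix B. Alternate proofs of Theorems 1 and 2

Theorem 1 is the case $\delta=0$, $g=f$ of Theorem 3.

For Theorem 2, put $c=\alpha_f$ and $r=\gamma_f$. The bound is zero if $r=0$, so assume $r>0$. Appendix A uses Lemma 1 only to obtain (4). The left inequality of (4) now follows, by the same order of insertion, from the definition of $\alpha_f$. The right inequality follows from the definition of $\gamma_f$ and the greedy choice:

$$
f_S(\Omega^*)\le\frac1r\sum_{a\in\Omega^*\setminus S}f_S(a)\le(k-t)\frac{\rho_i}{r}.
$$

The rest of Appendix A uses only $0\le c\le1$ and $0<r\le1$, and applies unchanged. ∎
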